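# Conditional Lower Bounds for Dichotomous Search in Weight Constrained Maximum Split Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hansen, Jaumard and Musitu (1990) find a maximum split partition of $N$ entities into clusters of bounded weight by solving up to $\lceil\log_2N\rceil$ bin-packing problems. We ask how many of these calls an otherwise polynomial algorithm can avoid. Unless NP = RP, it needs more than $\log_2N-11$ yes-or-no answers in the worst case, from any oracle, even for entities of unit weight on a line. Unless NP ⊆ P/poly, it still needs $\log_2N-O(1)$ calls if each returns an arbitrary optimal packing of a single-linkage partition. For unit weights, $\lceil\log_2N\rceil-1$ calls suffice. For general weights they do not, unless P = NP (yes-or-no answers) or coNP ⊆ NP/poly (packings returned).

**Résumé:** La recherche dichotomique d'une partition d'écart maximum sous contrainte de poids résout jusqu'à $\lceil\log_2N\rceil$ problèmes de bin-packing. Sauf si NP = RP, tout algorithme polynomial doit poser, au pire cas, plus de $\log_2N-11$ questions binaires à un oracle, même pour des poids unitaires. La borne supérieure diminue d'une unité pour de tels poids, mais non pour des poids quelconques, sauf si P = NP.

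**Keywords:** Split; Single-linkage; Constrained clustering; Bin-packing; Bounded queries.

## 1. Introduction

The single-linkage algorithm maximizes the split of a partition, i.e., the smallest dissimilarity between entities of different clusters. Hansen, Jaumard and Musitu (1990) showed that the problem becomes NP-hard once the weights, or just the cardinalities, of the clusters are bounded. Their algorithm searches the single-linkage hierarchy by dichotomy and solves a bin-packing problem at each level visited. Laber and Murtinho (2023) use a similar search for clusters of prescribed minimum size.

Such an algorithm might be improved by making its calls cheaper or fewer. Lower bounds on the cost of one call are given by Jansen, Kratsch, Marx and Schlotter (2013) and by Bringmann, Dürr and Węgrzycki (2026). They assume the Exponential Time Hypothesis, of which refutations have since been announced (see Kundu et al. 2026), and which we do not use.

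In this paper we study the number of calls. There are two reasons to expect savings. A logarithmic factor has been removed for the related problem of diameter bipartitioning with cardinality constraints (Xu and Yang 2026). Moreover, the minimum number of bins for $n$ items can be found with only $O(\log\log n)$ yes-or-no questions, since the algorithm of Karmarkar and Karp (1982) leaves few possible values (Krentel 1988). We show nevertheless that, under standard complexity assumptions and for the subroutines specified in Section 2, the dichotomous search is optimal up to an additive constant.

The closest earlier work is that of Krentel (1988), who introduced this way of comparing optimization problems. Amir, Beigel and Gasarch (2003) and Sivakumar (1999) treat any logarithmic number of questions about satisfiability. A reduction with polynomial growth transfers such bounds only up to a constant factor, and we know of none stated for the present problem. To lose only an additive constant, we build instances with $K$ possible optima and $O(K)$ entities of unit weight. All numbers are then in unary, and a constant fraction of all single-linkage fusions must be able to decide feasibility.

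Definitions are collected in Section 2. The instances are built in Section 3, and the bounds for cardinality constraints are deduced in Section 4. Section 5 determines when one call can be saved. An example and conclusions follow in Sections 6 and 7.

Our bounds are asymptotic and concern the worst case. They count calls rather than computing time, and so do not conflict with the small times observed in practice.

## 2. Definitions and Problem Statement

An instance consists of $N$ entities with positive weights, their dissimilarities, a bound $\bar w$ and an integer $M\ge2$. Problem $P1$ asks for a partition of maximum split into exactly $M$ clusters of weight at most $\bar w$. Problem $P2$ allows from 2 to $M$ clusters. All our results hold for both. We consider feasible instances only, and denote the optimal split by $s^*$.

Let $F(s)$ be the forest obtained from a minimum spanning tree by deleting the edges of dissimilarity at least $s$. The dissimilarities of the edges of that tree are the **candidate values**. We use the following facts from Hansen, Jaumard and Musitu (1990). The optimum $s^*$ is a candidate value. A candidate value $s$ satisfies $s\le s^*$ if and only if the trees of $F(s)$ can be packed in $M$ bins of capacity $\bar w$ and, for $P1$, are at least $M$ in number.

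We consider three kinds of subroutines.

- An **oracle** answers yes-or-no questions on membership in an arbitrary fixed set.
- A **level solver** receives $s$ and returns a packing of $F(s)$ in the minimum number of bins, or reports that a tree is too heavy. This is the subroutine of the original algorithm.
- A **general solver** receives any bin-packing instance with a number of bins, and returns a packing or reports that none exists.

Algorithms run in polynomial time apart from their calls, and are deterministic unless otherwise stated. They must be correct and respect their bounds for all sufficiently large $N$, whichever valid packings are returned. A **shortlist** is a set of numbers containing $s^*$, computed without any call.

## 3. General Construction

Let $\Gamma$ be a Boolean circuit with $g$ gates, inputs and outputs included, and with $2\ell$ output bits. Set $L=2^\ell$ and $K=L^2$. We read its output $\Gamma(x)$ as an integer between 0 and $K-1$.

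**Theorem 1.** *There is an integer constant $c$ such that, if $L\ge g^c$, one can build in time polynomial in $K$ an instance with $N$ entities of unit weight on a line, $K\le N\le1024K$, with the following properties. Call $F(t+2)$ level $t$, for $0\le t<K$.*

*(i) Level $t$ fits in $M$ bins if and only if $t\le\max_x\Gamma(x)$, and $s^*=2+\max_x\Gamma(x)$.*

*(ii) Given $x$, a packing of level $\Gamma(x)$ in $M$ bins can be found in polynomial time.*

*(iii) No level fits in $M-1$ bins. A packing of any level in $M+1$ bins can be found in polynomial time.*

The construction combines two known devices. The nodes are adapted from constraint logic (Hearn and Demaine 2005). Two bins communicate by sharing two items of nearly equal sizes, as in Bringmann, Dürr and Węgrzycki (2026). To these we add *locks*, which turn one unit of room into $2^i$ units, and a *pool*, which passes all that room to growing clusters.

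**Proof.**

**(a) Network.** Using De Morgan's laws, compute the outputs from the literals with $O(g)$ AND and OR gates. Replace each output by its disjunction with $\bigvee_j(x_j\wedge\bar x_j)$. This changes no value and ensures that every literal is used. Delete the gates which lead to no output.

Realize this circuit as an acyclic network whose wires have **strength** 1 or 2, using the following nodes.

| Node | Input strengths | Output strengths | Outputs |
|---|---|---|---|
| choice | none | 2, 2 | $x_j$ and $\bar x_j$ |
| OR | 1, 1 | 1 | disjunction |
| AND | 1, 1 | 2 | conjunction |
| fork | 2 | 1, 1 | two copies |
| relay | 1 (resp. 2) | 2 (resp. 1) | one copy |

With $O(g)$ nodes we obtain wires $y_0,\dots,y_{2\ell-1}$ of strength 1 such that $\Gamma(x)=\sum_i2^iy_i$.

For $i<\ell$, let $y_i$ end in a **lock of rank** $i$. For $0\le j<\ell$, copy $y_{\ell+j}$ onto $2^j$ wires by a complete binary tree of relays and forks, and let each copy end in a lock of rank $\ell$. There are $L-1$ locks of rank $\ell$. The sum of $2^{\text{rank}}$ over all locks is $K-1$, and over the locks with a true wire it is $\Gamma(x)$.

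Group the wires into classes $0,\dots,E-1$. For $i\le\ell$, class $i$ consists of the wires ending in locks of rank $i$. In each tree, the other wires at a given distance from the root form a class. Every remaining wire forms its own class. Except in class $\ell$, the wires of a class always have the same value. As $E=O(g^2)$, we may choose $c$ so that $L\ge20E^{11}$.

**(b) Nominal sizes.** Choose multiples of 3,
$$5L\le\kappa_0<\dots<\kappa_{E-1}\le10L-3,$$
such that $\kappa_{i+1}\ge\kappa_i+2^{i+1}$ for $0\le i\le\ell$, and such that distinct multisets of at most five of them have distinct sums.

This can be done greedily. The last condition forbids at most $5E^{10}$ values at each step, so each $\kappa_e$ exceeds its lower bound by at most $18E^{10}$. Hence $\kappa_{E-1}\le5L+(4L-2)+18E^{11}\le10L-3$.

**(c) Items.** Set $X=2L-2-\ell$ and $\bar w=145L$. Define **holes** as follows, and let $M$ be their number.

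| Hole | Number | Size |
|---|---|---|
| node | one per node | 2 plus the sum of the $\kappa_e$ of its wires |
| lock of rank $i$ | one per lock | $30L+2^{i+1}+\kappa_i$ |
| pool, of offset $h$ | one for each $h=1,\dots,X+1$, and $L-1$ with $h=2L$ | $70L+h$ |
| spare | $L$ | $L$ |

Node holes are smaller than $30L$, lock holes are smaller than $40L$, and pool holes are at most $72L$. The items are:

- for each hole, an **anchor** of size $\bar w$ minus the size of the hole;
- for each wire of class $e$, a **light key** of size $\kappa_e$ and a **heavy key** of size $\kappa_e$ plus the strength of the wire, both said to have nominal size $\kappa_e$;
- **spacers** of size $30L$ plus an offset: two for each lock of rank $i$, with offsets $2^i$ and $2^{i+1}$, and $X+1-\ell$ more with offset 1;
- **blocks** of size $40L$ plus an offset: $X$ fixed ones with offsets $0,\dots,X-1$, and $L$ growing ones with initial offset 0;
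- $K-1$ **units** of size 1.

Represent each item by a run of consecutive integer points. Place units $1,\dots,L$ in order after the first growing block, the next $L$ after the second, and so on. Let the gap before unit $t$ be $t+1$, and all other gaps between items be $K+1$.

At level $t$, exactly the first $t$ units have joined their blocks. If $t=aL+\rho$ with $0\le\rho<L$, then $a$ growing blocks have offset $L$, one has offset $\rho$, and the others have offset 0. A packing of one level is also a packing of all lower levels.

Anchors exceed $\bar w/2$, so $M$ bins are always needed. A packing in $M$ bins amounts to placing the other items in the holes.

**(d) Packing from an assignment.** Let $\Gamma(x)=aL+\rho$ and consider that level. Put the free units in the spare holes.

For a true wire, put the heavy key at its tail and the light key at its head. For a false wire, do the reverse. Call the total strength of the heavy keys in a node its **excess**. Inspection of the five kinds of nodes shows that every excess is at most 2, so the keys fit.

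A lock of rank $i$ takes its spacer of offset $2^{i+1}$ if its key is light, and that of offset $2^i$ otherwise.

The locks of rank $\ell$ leave $a$ spacers of offset $L$ and $L-1-a$ of offset $2L$. Pair them with growing blocks of offsets $L$ and 0 respectively, in the pool holes of offset $2L$.

The lock of rank $i<\ell$ leaves a spacer of offset $u_i=2^{i+1}-2^iy_i$. Define
$$\rho_0=\rho,\qquad\rho_{i+1}=\rho_i+u_i-1 .$$
Since $\rho=\sum_{i<\ell}2^iy_i$, and $u_i\ge2$ for $i\ge1$, we have $0\le\rho_1<\dots<\rho_\ell=X$. In the hole of offset $\rho_{i+1}+1$, put the spacer $u_i$ and a block of offset $\rho_i$. Use the remaining growing block for $i=0$ and a fixed block otherwise. Each of the other $X+1-\ell$ pool holes, of offset $h$, takes the fixed block of offset $h-1$ and a spacer of offset 1. This proves (ii).

Next, make both literals of one variable true and evaluate the other nodes as usual. All outputs become true, and the same rules pack level $K-1$, except that one choice node overflows. Moving one of its keys to an extra bin proves (iii).

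**(e) Assignment from a packing.** Consider a packing of level $t$ in $M$ bins.

Blocks fit only in pool holes, at most one in each. There are $X+L$ blocks and $X+L$ pool holes, so each pool hole contains one block. Spacers now fit only in pool and lock holes, at most one in each, and the numbers again agree. So each of these holes contains one spacer. No key can then lie in a pool hole or a spare hole.

In a lock of rank $i$, the room left by the spacer is less than $\kappa_i+2^{i+1}\le\kappa_{i+1}<10L$. The lock therefore holds at most one key, of nominal size at most $\kappa_i$. In a node, the nominal sizes add up to a multiple of 3, hence to at most the sum of the $\kappa_e$ of its wires.

These upper bounds total exactly the nominal size of all keys, so all of them are attained. Thus a lock of rank $i$ holds a key of class $i$. A node holds at most five keys, so by (b) they match its wires class by class. Its excess is at most 2.

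Set $x_j$ to true if its choice node holds the heavy key of wire $x_j$. We claim that every wire which is false under $x$ has a light key at its tail. This holds at a choice node, which cannot contain two heavy keys.

Take the other nodes in topological order, treating each tree layer by layer. A false input of the current node belongs to a class whose wires are all false and whose tails have all been treated. These tails hold all the light keys of the class, so the node holds a heavy key for that input. If it also held a heavy key for a false output, its excess would be at least 3, by the table in (a). The claim follows.

The light keys in locks of rank $i$ are as many as the heavy keys at the tails of class $i$. They are therefore at most as many as the true wires of that class. A lock with a light key admits a spacer of offset at most $2^{i+1}$. A lock with a heavy key admits one of offset at most $2^{i+1}-1$, hence at most $2^i$, *because all spacer offsets are powers of two*.

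The spacer offsets in the locks thus total at most $K-1+\Gamma(x)$, out of $3(K-1)+X+1-\ell$ for all spacers. Adding the capacity constraints of the pool holes gives
$$t+\frac{X(X-1)}2+2(K-1)+X+1-\ell-\Gamma(x)\le\frac{(X+1)(X+2)}2+2L(L-1).$$
This simplifies to $t\le\Gamma(x)$. Together with (d), it proves (i), for $P1$ as well as $P2$ since no bin is empty.

**(f) Size.** There are $4L-3$ pool and lock holes, $L$ spare holes, at most $2L$ tree nodes and at most $E$ other nodes. So $M\le7L+E\le7.05L$. As a packing exists, $K\le N\le M\bar w\le1024K$. •

## 4. Complexity

**Theorem 2.** *Unless NP = RP, no randomized polynomial algorithm does either of the following with success probability $2/3$, even for entities of unit weight on a line:*

*(i) output at most $N/2048$ values which form a shortlist;*

*(ii) find $s^*$ with at most $\log_2N-11$ calls to an oracle.*

As in Sivakumar (1999), the proof goes through formulas with a unique satisfying assignment. We use the theorem of Valiant and Vazirani (1986): if that assignment can be found in randomized polynomial time, then NP = RP.

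**Proof.** Running an algorithm for (ii) on all sequences of answers, with fixed random bits and a time limit, gives an algorithm for (i). So assume the latter exists.

On an instance of Theorem 1 it lists at most $K/2$ values. Some $j+2$ with $0\le j<K$ is therefore listed with probability at most $1/2$, whereas $s^*$ is listed with probability at least $2/3$. Repeat the algorithm polynomially many times and take the least frequent of these $K$ values. With exponentially small error, this yields a number $j\ne\max_x\Gamma(x)$.

Let $\varphi$ be a formula of length $n$ with a unique satisfying assignment $x^*$. Choose $\ell=O(\log n)$ large enough for Theorem 1 to apply to circuits of size $O(n\ell)$. For $i=1,2,\dots$ we maintain a set $S\subseteq\{0,1\}^i$ containing the prefix of length $i$ of $x^*$. While $|S|\ge2K^2$, we reduce it as follows.

Draw a random affine map $h:\{0,1\}^i\to\{0,1\}^{2\ell}$ over GF(2). By pairwise independence and Chebyshev's inequality, $h(S)$ misses a given value with probability at most $K/|S|$. Thus $h$ maps $S$ onto all $K$ values with probability at least $1/2$. Redraw until it does.

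Let $\Gamma(x)=h(x_1,\dots,x_i)$ if $x$ satisfies $\varphi$, and $\Gamma(x)=0$ otherwise. Its maximum is $h(x_1^*,\dots,x_i^*)$. Find $j$ as above, and delete the nonempty set $S\cap h^{-1}(j)$. The prefix of $x^*$ survives.

When $|S|<2K^2$, extend its members by one bit in both ways and continue. At the end, test all members of $S$. This finds $x^*$ in randomized polynomial time. •

Three consequences follow under the same assumption.

First, $r$ rounds of $k$ simultaneous feasibility tests of levels have at most $(k+1)^r$ outcomes. They can succeed only if $(k+1)^r>N/2048$, so a single round needs $\Omega(N)$ tests.

Second, replacing each gap $j$ by $2^{Nj}$ preserves the levels. The theorem therefore also holds for finding any value in $(2^{-N}s^*,s^*]$.

Third, Karmarkar and Karp (1982) approximate the minimum number of bins for $n$ items within an additive $O(\log^2n)$ in polynomial time. Hence $\Omega(\log N/\log\log N)$ calls are needed to a subroutine returning that number for arbitrary lists of items.

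Theorem 2 does not cover the level solver. A packing carries many bits, and the original algorithm does use them to skip candidate values. To treat this case we need a standard minimax argument (cf. Lipton and Young 1994).

**Lemma 1.** *If NP ⊄ P/poly, then for every constant $a$ and infinitely many $n$ there are distributions $\mu_0$ and $\mu_1$, on the unsatisfiable and the satisfiable formulas of length $n$ respectively, under which the acceptance probabilities of any circuit of size $n^a$ differ by at most $n^{-a}$.*

**Proof.** Otherwise, for all large $n$, the minimax theorem gives a random circuit of size $O(n^a)$ whose acceptance probability on any satisfiable formula exceeds by $n^{-a}$ that on any unsatisfiable one. By Hoeffding's inequality, some sample of $O(n^{2a+1})$ such circuits estimates all $2^n$ probabilities within $n^{-a}/3$. A threshold on that sample decides satisfiability. •

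**Theorem 3.** *There is a constant $\gamma$ such that, unless NP ⊆ P/poly, no polynomial algorithm finds $s^*$ with at most $\log_2N-\gamma$ calls to a level solver, even for entities of unit weight on a line.*

**Proof.** Set $p=6c$ and $\gamma=2p+13$. Suppose that such an algorithm exists and that NP ⊄ P/poly. Take $n,\mu_0,\mu_1$ from Lemma 1, with $a$ and then $n$ large. Let $b$ be the least power of two not smaller than $n$, and $K=b^p$. Write each number $v<K$ with digits $v_1,\dots,v_p$ in base $b$, the most significant first.

*Instances.* Draw $v$ uniformly. For $1\le i\le p$ and $1\le j<b$, independently draw $\varphi_{ij}$ from $\mu_1$ if $j\le v_i$, and from $\mu_0$ otherwise. Write $\Pr_v$ for probability given $v$.

The circuit $\Gamma$ reads a number $u$ and $p$ assignments. It outputs $u$ if the $i$-th assignment satisfies $\varphi_{iu_i}$ whenever $u_i>0$, and outputs 0 otherwise. Its maximum is $v$. It has at most $b^3$ gates, so Theorem 1 applies.

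The algorithm makes at most $q=\log_2K+10-\gamma$ calls. We may assume that they concern levels $t_1,\dots,t_q$, since the other forests are trivial and dummy calls can be added. We treat its output as one more call $t_{q+1}=v$.

*Answers.* The **outcome** of a call $t$ is either "$t=v$", or the first position $i$ with $t_i\ne v_i$ together with the sign of $t_i-v_i$. (Here $t_i$ denotes a digit of $t$.) Fix a satisfying assignment for every satisfiable formula.

If $t>v$, the solver returns the packing of Theorem 1(iii). If $t\le v$, it returns the packing of Theorem 1(ii) for the number $u$ and the corresponding assignments, where $u=t$ if $t=v$, and otherwise
$$u=(t_1,\dots,t_{i-1},t_i+1,0,\dots,0).$$
We have $u\ge t$, and no digit of $u$ exceeds that of $v$. All these answers are therefore optimal packings.

Let $J_m$ be the set of values of $v$ which would give the same outcomes to the first $m$ calls. It is an interval, and $J_{q+1}=\{v\}$.

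*The packings reveal almost nothing more.* For an interval $J$, let $A=A(m,J,t)$ be the event that $J_m=J$ and the next call is $t$. We claim that
$$|\Pr\nolimits_v(A)-\Pr\nolimits_{v'}(A)|\le K^{-6}\qquad\text{for all }v,v'\in J.\tag{1}$$

To test $A$ under either distribution, simulate the algorithm and reject as soon as one of the first $m$ calls has different outcomes for $v$ and $v'$. Until then, the answers use only assignments of formulas $\varphi_{ij}$ with $j\le\min(v_i,v_i')$.

The test thus needs no assignment for the at most $pb\le K$ formulas whose distributions differ. Change these distributions one at a time. At each step, fixing the other formulas and the required assignments leaves a circuit of polynomial size in one formula. For large $a$, Lemma 1 bounds each change of probability by $K^{-7}$. This proves (1).

*Comparison with a search game.* Consider adaptive strategies which see outcomes only. Let $\Psi(J)\le K$ be the least average number of calls with which such a strategy singles out a uniform member of $J$. Let $J(t,v)$ be the set of members of $J$ with the same outcome as $v$ for the call $t$. By definition, for every $t$,
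$$\sum_{v\in J}\bigl[1+\Psi(J(t,v))-\Psi(J)\bigr]\ge0.\tag{2}$$
For the algorithm we have
$$\mathrm E\bigl[1+\Psi(J_{m+1})-\Psi(J_m)\bigr]=\frac1K\sum_{J,t}\sum_{v\in J}\Pr\nolimits_v(A(m,J,t))\bigl[1+\Psi(J(t,v))-\Psi(J)\bigr].$$
Replacing $\Pr_v$ by $\Pr_{\min J}$ makes the right side nonnegative, by (2). There are at most $K^4$ terms, and each bracket is at most $2K$ in absolute value. By (1), the replacement changes the right side by at most $2/K^2$. Summing over $m=0,\dots,q$ gives $q\ge\Psi(J_0)-2$.

*Value of the game.* Fix a strategy, a position $i$, and all digits of $v$ except $v_i$. A call which differs from $v$ before position $i$ has an outcome independent of $v_i$. The outcome of any other call is determined by comparing its $i$-th digit with $v_i$.

Record the signs of these comparisons, stopping before the first equality. Distinct values of $v_i$ give distinct binary words, since their runs must diverge at some comparison. Fewer than $2^{k+1}$ words have length at most $k$, so $b$ distinct words have average length at least $\log_2b-2$.

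Each recorded call first differs from $v$ at position $i$, so no call is counted for two positions. Hence $\Psi(J_0)\ge\log_2K-2p$, and $q\ge\log_2K-2p-2$. But $q=\log_2K-2p-3$, a contradiction. •

## 5. Saving One Bin-packing Problem

For unit weights, the bound of the original algorithm can be lowered by one. We may assume that $\bar w$ is an integer. We may also assume $\bar w<N$, since otherwise the constraint is void.

**Algorithm SHORTLIST**

(a) **Admissible values.** Keep the candidate values $s$ for which no tree of $F(s)$ has more than $\bar w$ vertices and, for $P1$, $F(s)$ has at least $M$ trees.

(b) **Easy values.** Set $\tau=N(\bar w-1)/(2\bar w)$. Among the admissible values for which $F(s)$ has at most $\tau$ edges, discard all but the largest. Output the remaining admissible values.

**Theorem 4.** *For unit weights, this algorithm finds a shortlist of at most $\lceil N/2\rceil$ values in $O(N^2)$ time. Hence $\lceil\log_2N\rceil-1$ feasibility tests suffice to find $s^*$.*

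**Proof.** Apply First Fit Decreasing with $M$ bins to an admissible forest, and suppose that it fails on a tree with $r$ vertices. Then $r\ge2$, because $N\le M\bar w$. Each bin holds some number $j\ge1$ of trees, with a load $\lambda\ge\max(jr,\bar w-r+1)$. These trees have $\lambda-j$ edges, and
$$2(\lambda-j)\ge\bar w-1+(j-1)(r-2)\ge\bar w-1.$$
Counting the rejected tree, the forest has more than $M(\bar w-1)/2\ge\tau$ edges. All values considered in (b) are thus feasible, and $s^*$ is not discarded.

An admissible forest has at least $N/\bar w$ trees, hence at most $2\tau$ edges. Distinct candidate values give distinct numbers of edges. The list therefore has at most $1+\lfloor2\tau\rfloor-\lfloor\tau\rfloor=1+\lfloor\tau+1/2\rfloor$ members, and $\tau+1/2<N/2$. The spanning tree takes $O(N^2)$ time, and each forest $O(N)$. •

For general weights even this saving is ruled out. Part (i) below uses pruning in the manner of Krentel (1988), and part (ii) adapts the hard/easy argument of Kadin (1988).

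**Theorem 5.** *Let $0<\varepsilon<1/2$ and $N'=N-N^{1/2+\varepsilon}$. Consider entities on a line with integer weights, $M=2$, and $N$ a power of two.*

*(i) Unless P = NP, no polynomial algorithm finds a shortlist of at most $N'$ values, or finds $s^*$ with at most $\log_2N'$ calls to an oracle.*

*(ii) Unless coNP ⊆ NP/poly, no polynomial algorithm finds $s^*$ with at most $\log_2N'$ calls to a general solver or a level solver.*

*In particular, under these assumptions $\log_2N-1$ calls do not suffice.*

**Proof.** Let $\varphi_1,\dots,\varphi_{K-1}$ be formulas of length $n$, where $K\le N=n^{O(1)}$. Let $j^*$ be the largest index of a satisfiable one, or 0 if there is none. We first encode $j^*$ in an instance.

Write the formulas in a square table of side $R=\lceil\sqrt N\rceil$, with a tautology in cell 0 and contradictions in the unused cells. Select a row by $R$ binary variables of sum 1. The $Rn$ bits of that row are linear functions of these variables. A circuit of size $Rn^{O(1)}$ then reads a column number and an assignment, checks that the selected formula is satisfied, and outputs its index. We require the check to succeed.

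Each gate is a linear equation in binary variables: for instance, $z=x\wedge y$ becomes $x+y=2z+u$. Introduce the complements of all variables to make the coefficients nonnegative, and add the equations as digits in a large base. This gives one equation $a\cdot x=\beta$ with positive coefficients in $m=Rn^{O(1)}$ binary variables. It also gives a nonnegative integer vector $f$ such that the maximum of $f\cdot x$ over the solutions is $j^*$.

The number $m$ depends only on $n$ and $N$. Take $K=N-m-1$, with $N$ a power of two large enough that $K>N'$. Choose an integer $Q>N+\sum_if_i$, and set
$$H_1=Q\beta,\qquad H_2=Q\Bigl(\sum_ia_i-\beta\Bigr)+N,\qquad\bar w=H_1+H_2+1.$$
Create $m$ entities of weights $Qa_i-f_i$, two anchors of weights $\bar w-H_1$ and $\bar w-H_2$, and $K-1$ units. Place the units after the first anchor, with gap $t+1$ before unit $t$. All other gaps are $K+1$.

The anchors lie in different bins. In a packing of level $t$ in two bins, let $x$ indicate which of the $m$ entities are in the first. The first capacity forces $a\cdot x\le\beta$, and the second forces $a\cdot x\ge\beta$. The first then reads $t\le f\cdot x$. Conversely, any such $x$ gives a packing, with the free units in the second bin. So $s^*=j^*+2$.

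Every level fits in three bins, with the $m$ entities together in the third. On these instances one call to a general solver therefore simulates one call to a level solver.

(i) Enumerating the answers of the oracle reduces the second assertion to the first. Given $K$ formulas $\varphi_0,\dots,\varphi_{K-1}$, build the instance from all but $\varphi_0$. The shortlist omits some $j+2$ with $0\le j<K$. Then $\varphi_j$ is not the only satisfiable formula of the set, and may be deleted. To decide satisfiability, fix the variables one at a time in both ways, deleting formulas whenever $K$ or more are present. This takes polynomial time.

(ii) Suppose that $q$ calls suffice, with $2^q<K$. A *run* is an execution, cut off at the time and call limits, in which each call is answered by a valid packing or by "none", possibly wrongly. Its *score* is the $q$-bit number whose successive bits are 1 for a packing and 0 otherwise. A run of maximum score for its input is correct, because correcting the first wrong answer would raise the score.

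We choose unsatisfiable formulas $\theta_{K-1},\theta_{K-2},\dots$ in turn. Given those with indices above $j$, let $\sigma_j$ be the largest score over all inputs $(\varphi_1,\dots,\varphi_j,\theta_{j+1},\dots,\theta_{K-1})$.

For $j\ge1$, say that $\theta$ is *refuted* if some such input with $\varphi_j=\theta$ has a run of score $\sigma_j$ whose output is not $j+2$. That run is correct, so $\theta$ is unsatisfiable. Being refuted is an NP property, given $j$, $\sigma_j$ and the chosen formulas as advice.

If some unsatisfiable formula is not refuted, take it as $\theta_j$. Then $\sigma_{j-1}<\sigma_j$, since a run of score $\sigma_j$ would refute it. There are fewer than $K$ scores, so this cannot happen for every $j\ge1$. For some $j$, all unsatisfiable formulas of length $n$ are therefore refuted. Hence coNP ⊆ NP/poly. •

## 6. Example

We illustrate the locks and the pool with $L=4$, so that $\ell=2$ and $X=4$. This $L$ is too small for the nominal sizes, so we show offsets only. The pool holes have offsets $1,2,3,4,5,8,8,8$.

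Suppose $\Gamma(x)=10$. The lock of rank 1 and two of the three locks of rank 2 hold light keys. The five locks leave spacers of offsets $2,2,4,4,8$. At level 10 the growing blocks have offsets $4,4,2,0$. Step (d) gives the following packing, with the growing blocks in bold.

| Hole | 1 | 2 | 3 | 4 | 5 | 8 | 8 | 8 |
|---|---|---|---|---|---|---|---|---|
| Block | 0 | 1 | 2 | **2** | 3 | **4** | **4** | **0** |
| Spacer | 1 | 1 | 1 | 2 | 2 | 4 | 4 | 8 |

The pool is full, and level 11 needs one more unit of room in it. The third lock of rank 2 has three unused units, but it needs four to exchange its spacer of offset 4 for that of offset 8. Only a light key would supply the fourth.

## 7. Conclusions

Under the stated complexity assumptions, the search of Hansen, Jaumard and Musitu leaves very little room for improvement. With general weights its bound of $\lceil\log_2N\rceil$ calls cannot be lowered by one. With cardinality constraints it can, but $\log_2N-11$ yes-or-no answers do not suffice, and the packings returned by a level solver save at most a constant number of calls in the worst case.

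Two questions remain open for unit weights. One is the least possible length of a shortlist, which lies between $N/2048$ and $\lceil N/2\rceil$ unless NP = RP. The other is whether Theorem 3 extends to a general solver.
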